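# Instance-Optimal Low-Rank Compression for Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear regression can be accelerated by replacing the data matrix with a rank-$k$ surrogate, usually chosen to be close in spectral norm. We ask which surrogate is statistically best, and show that it can essentially be found in polynomial time for every data matrix. At rank $O(k\log^2 d)$, our surrogate estimates the $d$ coefficients with worst-case error at most $1.12$ times that of the best fixed rank-$k$ compression followed by the best estimator, efficient or not. The worst case is over the convex hull of the sparse vectors of a given norm. A homotopy method on this surrogate converges geometrically under an incoherence-type condition, and its iterates stay inside the true support. The same algorithm gives a polynomial-time $(1+\varepsilon)$-approximation for entrywise $\ell_p$ low-rank approximation, for all $2\le p\le\infty$, with a polylogarithmic increase in rank. The best previous factor we know of in this setting is about $k^{1/2-1/p}$.

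## Introduction

This paper is about choosing a low-rank surrogate for sparse linear regression. The data are a matrix $X\in\mathbb R^{d\times n}$, whose columns are the observations, and a response vector

$$\mathbf y=X^T\beta+\sigma\mathbf g,\qquad \mathbf g\sim\mathcal N(0,I_n),\tag{1}$$

where $\beta\in\mathbb R^d$ is sparse or nearly so.

A gradient step for the Lasso costs $O(nd)$. Zhang et al. (2016) reduce this to $O((n+d)k)$ in two phases. They first replace $X$ by $\widehat X=XQQ^T$, where $Q\in\mathbb R^{n\times k}$ comes from the randomized range finder of Halko, Martinsson, and Tropp (2011). They then run a proximal homotopy on $\widehat X$. Their guarantee requires $\|X-\widehat X\|$ to be small in spectral norm.

Any method of this kind sees the response only through the $k$ numbers $Q^T\mathbf y$. The underlying question is therefore which $k$ numbers to keep. The spectral norm can give a very poor answer. Below we exhibit a design on which rank $O(s^2\log d)$ preserves the usual accuracy for $s$-sparse signals, while truncated SVD and the range finder need rank $\Omega(d)$ to do so.

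Optimizing the statistical error directly is a rank-constrained problem in a non-Euclidean norm. Its simplest noiseless case is low-rank approximation in the entrywise maximum norm. That problem is NP-hard at rank one (Gillis and Shitov 2019), and known polynomial-time algorithms lose a factor of about $\sqrt k$ even when they may increase the rank by logarithmic factors.

We remove this loss. Our method is still a Gaussian random projection, but its covariance is chosen by a convex program. The main contributions are as follows.

- For every design and every finite family of linear targets, we match the minimax error of the best rank-$k$ compression to within a factor $(1+\varepsilon)\sqrt5/2$. The rank grows by a polylogarithmic factor, and nothing is assumed about $X$.
- We give a homotopy method on the new surrogate with geometric convergence and no false positives. It applies whenever the theorem of Zhang et al. (2016) does, and also on designs far from low rank.
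- We improve the polynomial-time bicriteria factor for entrywise $\ell_p$ low-rank approximation, $p>2$, from about $k^{1/2-1/p}$ to $1+\varepsilon$.

## Related Work

We review compression for sparse regression, and then low-rank approximation in entrywise norms.

### Compression for Sparse Regression

Oblivious random projections preserve recovery conditions (Zhou, Lafferty, and Wasserman 2007; Rudelson and Zhou 2013), and optimal oblivious sketch sizes for the sparse least-squares objective are known (Mai et al. 2023). A single such sketch loses statistical accuracy. Pilanci and Wainwright (2016) recover it by returning to the full data in every round. These results do not compare with the best compression of a given design.

Our second phase uses a contrast matrix in the sense of Juditsky and Nemirovski (2011). It takes one thresholding step per regularization level, as in Zhang et al. (2015; 2016). The closest work on the first phase is by Juditsky, Kılınç Karzan, and Nemirovski (2011). They shorten a sensing matrix through entrywise low-rank approximation, with bounds in terms of a factorization norm instead of the optimum at rank $k$.

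### Entrywise Low-rank Matrix Approximation

Chierichetti et al. (2017) obtain an $O(k)$-approximation in $\ell_p$ by repeatedly sampling columns and discarding those that are already well fitted. Dan et al. (2019) sharpen the analysis. Woodruff and Yasuda (2023) reach about $k^{1/2-1/p}$ for $p>2$, using spanning sets with coefficients bounded in $\ell_2$. They also show that this is nearly the limit of column selection at $p=\infty$. Better factors are known in time exponential in $k$ (Ban et al. 2019). For Euclidean distances to a flat, see Varadarajan et al. (2007).

A second line of work applies a random projection to a factorization with short rows and columns (Lee and Shraibman 2009; Alon et al. 2013; Udell and Townsend 2019). Its additive error scales with a norm of the input, which may be arbitrarily larger than the optimal error.

We borrow the sampling scheme and the $\ell_2$ coefficient bound from the first line, and the rounding from the second. The new observation is that the excess error of column selection, although entrywise large, has a factorization norm of only $O(\sqrt k)$ times the optimal error. A convex program can find such a correction, and a random projection can compress it.

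## Preliminary and Notation

Let $\|z\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $z$ in absolute value. The signal class is

$$K=\operatorname{conv}\{\beta:\ \|\beta\|_0\le s,\ \|\beta\|_2\le R\},$$

so that $\sup_{\beta\in K}|z^T\beta|=R\|z\|_{(s)}$. For $s=1$ it is the $\ell_1$ ball of radius $R$.

We estimate $b_1^T\beta,\dots,b_N^T\beta$ for given nonzero *targets* $b_j\in\mathbb R^d$. Taking $b_j=e_j$ gives the coefficients, and taking data points gives predictions.

**Definition 1** *(Compression and Risk)* A compression of rank $k$ is a subspace $F\subseteq\mathbb R^n$ of dimension at most $k$. With $\Pi_F$ the orthogonal projection onto $F$, its risk on target $j$ is

$$\mathcal R_j(F)=\inf_\varphi\ \sup_{\beta\in K}\Big(\mathbb E\,\big(\varphi(\Pi_F\mathbf y)-b_j^T\beta\big)^2\Big)^{1/2}.$$

The infimum is over all measurable estimators, which may depend on all of $X$.

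This covers truncated SVD, any selection of $k$ observations, and every realization of every linear sketch with $k$ rows. The worst-case root mean squared error of a linear estimator $h^T\mathbf y$ is

$$f_j(h)=\big(R^2\|Xh-b_j\|_{(s)}^2+\sigma^2\|h\|_2^2\big)^{1/2}.$$

We work with a slightly more general cost. Below, $z^{\circ2}$ is the entrywise square of $z$.

**Definition 2** *(Cost)* For $h\in\mathbb R^n$ and positive semidefinite $P\in\mathbb R^{n\times n}$, let

$$f_j(h)^2=\psi\big((Xh-b_j)^{\circ2}\big)+\sigma^2\|h\|_2^2,\qquad \Phi(P)=\psi\big(\operatorname{diag}(XPX^T)\big)+\sigma^2\operatorname{tr}P,$$

in one of two cases.

- *Regression case:* $\sigma>0$, and $\psi$ is $R^2$ times the sum of the $s$ largest absolute entries.
- *Matrix case:* $X=I_d$, $\sigma=0$, and $\psi=\|\cdot\|_{p/2}$ with $2\le p\le\infty$. Then $f_j(h)=\|h-b_j\|_p$.

We write $f_j(F)=\min_{h\in F}f_j(h)$ and $\operatorname{miss}(F,\nu)=\#\{j:f_j(F)>\nu\}$. Throughout, $F$ ranges over compressions of rank $k$, and $\varepsilon,\alpha\in(0,1]$. Polynomial time means polynomial in the input length, $1/\varepsilon$ and $1/\alpha$.

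## Sparse Linear Regression via Optimized Random Projection

The first phase builds a subspace on which the costs $f_j$ are at most about a given level $\nu$.

Suppose some rank-$k$ subspace contains vectors $h_j^*$ with $f_j(h_j^*)\le\nu$. We cannot compute them, but the unconstrained minimizer $a_j$ of $f_j$ is close to $h_j^*$. After we sample $O(k)$ indices, a typical $h_j^*$ is a combination of the sampled ones with $\|c\|_2\le1$. Hence

$$h_j^*=\sum_ic_ia_i+\sum_ic_i(h_i^*-a_i).$$

The first sum lies in a known subspace $A$. Column selection drops the second sum, and so loses a factor $\sqrt k$. We keep it. For all typical $j$, it lies in one ellipsoid whose matrix $P$ satisfies $\Phi(P)=O(k\nu^2)$. We search for such an ellipsoid, for a set $U$ of targets, by solving

$$\begin{aligned}
\max_{P,\theta_j,w_j,u_j}\quad&\sum_{j\in U}\theta_j\\
\text{s.t.}\quad&P\succeq0,\qquad\Phi(P)\le16k\nu^2,\qquad\text{and for all }j\in U:\\
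&0\le\theta_j\le1,\qquad w_j-u_j\in A,\qquad\begin{pmatrix}P&u_j\\u_j^T&\theta_j\end{pmatrix}\succeq0,\\
&\Big(\psi\big((Xw_j-\theta_jb_j)^{\circ2}\big)+\sigma^2\|w_j\|_2^2\Big)^{1/2}\le\theta_j\nu .
\end{aligned}\tag{2}$$

This program is convex. The weights $\theta_j$ let it give up on atypical targets. The solution $P$ may have full rank, but a small Gaussian sample from it is enough.

---

**Algorithm 1** Optimized Random Projection

**Input:** the costs $f_j$, rank $k$, level $\nu>0$, tolerances $\varepsilon,\alpha$, failure probability $\zeta\in(0,1)$

1. Set $\tau=4\ln(2d)$, $M=\lceil32k/\alpha\rceil$, $r=2+\lceil576k\tau/(\alpha\varepsilon^2)\rceil$ and $T=\lceil6\ln(N/\zeta)\rceil$.
2. Compute $a_j\in\arg\min_hf_j(h)$ for all $j$, and set $V=\{0\}$.
3. **Repeat** $T$ times:
   - Let $U=\{j:f_j(V)>(1+\varepsilon)\nu\}$, and stop if $U$ is empty.
   - Draw $M$ independent uniform indices from $U$, and let $A$ be the span of their vectors $a_i$.
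   - Solve (2) to obtain $P$.
   - Draw an $n\times r$ standard Gaussian matrix $Z$, and set $V\leftarrow V+A+\operatorname{range}(P^{1/2}Z)$.

**Return:** $V$

---

The range finder corresponds to a single round with $A=\{0\}$ and the fixed covariance $P=X^TX$.

In the second phase we take $b_j=e_j$ and let $H=(h_1,\dots,h_d)$, where $h_j$ minimizes $f_j$ over $V$. Starting from $\beta_0=0$, we iterate

$$\beta_{t+1}=\arg\min_\beta\ \tfrac12\big\|\beta-\beta_t-H^T(\mathbf y-X^T\beta_t)\big\|_2^2+\lambda_{t+1}\|\beta\|_1 .\tag{3}$$

Let $Q$ be an orthonormal basis of $V$, and store $C=Q^TH$ and $W=Q^TX^T$. Then $H^T(\mathbf y-X^T\beta_t)=C^T(Q^T\mathbf y-W\beta_t)$. A response therefore costs $O(n\dim V)$ once, and $O(d\dim V)$ per iteration.

### Main Results

Proofs are given in the supplementary material. We first recall why linear estimators suffice.

**Theorem 1** *(Donoho 1994, with the constant of Donoho, Liu, and MacGibbon 1990)* Suppose a linear image of $\beta$ is observed in white Gaussian noise, and $\beta$ ranges over a compact convex set. For estimating a linear functional of $\beta$ under squared loss, the minimax risk of affine estimators is at most $5/4$ times that of all estimators.

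Since $K$ is symmetric, a constant offset cannot reduce the worst-case bias. Thus in the regression case

$$\mathcal R_j(F)\le f_j(F)\le\tfrac{\sqrt5}2\,\mathcal R_j(F).\tag{4}$$

The next theorem is the core of the paper.

**Theorem 2** In both cases of Definition 2, Algorithm 1 returns a subspace of dimension $O\big(k\log(2d)\log(2N/\zeta)/(\alpha\varepsilon^2)\big)$. With probability at least $1-\zeta$,

$$\operatorname{miss}\big(V,(1+\varepsilon)\nu\big)\le(1+\alpha)\min_F\operatorname{miss}(F,\nu).$$

In particular, if some rank-$k$ compression serves all targets at level $\nu$, then $V$ serves them all at level $(1+\varepsilon)\nu$. Searching over $\nu$ gives statistical optimality.

**Theorem 3** In the regression case, for arbitrary $X,s,R,\sigma,k$ and targets, each of the following can be computed in polynomial time with success probability $0.9$.

(a) A subspace $V$ of dimension $O(\varepsilon^{-2}k\log(2d)\log(2N))$ such that

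$$\max_jf_j(V)\le(1+\varepsilon)\inf_F\max_jf_j(F)\le(1+\varepsilon)\tfrac{\sqrt5}2\,\inf_F\max_j\mathcal R_j(F).$$

(b) A subspace $V$ such that, simultaneously for all $F$ and all $\nu>0$,

$$\#\big\{j:f_j(V)>(1+\varepsilon)\tfrac{\sqrt5}2\nu\big\}\le(1+\varepsilon)\,\#\{j:\mathcal R_j(F)>\nu\}.$$

Its dimension is $O(\varepsilon^{-3}kL\log(2d)\log(2NL))$, where $L=\lceil\varepsilon^{-1}\ln(2\kappa)\rceil$ and $\kappa=\max_jf_j(0)/\min_jf_j(a_j)$.

Since $\sqrt5/2<1.119$, part (a) with a small constant $\varepsilon$ gives the factor $1.12$. Part (b) says that one subspace competes with the whole error distribution of every rank-$k$ compression. If the targets have equal norms $\|b_j\|_{(s)}$, then $\kappa\le1+R\|X\|/\sigma$.

For exactly sparse signals, the second phase removes the bound on $\|\beta\|_2$.

**Theorem 4** Let $b_j=e_j$, and suppose $f_j(h_j)\le\nu\le R/(3\sqrt s)$ for all $j$. Set

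$$\omega=\nu\sqrt{2\ln(2d/\zeta)},\qquad\lambda_0=\|H^T\mathbf y\|_\infty+6\omega,\qquad\lambda_t=\max\{(5/6)^t\lambda_0,\ 6\omega\}.$$

If (1) holds for an $s$-sparse vector $\beta_*$ of any norm, then with probability at least $1-\zeta$, for all $t\ge0$,

$$\operatorname{supp}(\beta_t)\subseteq\operatorname{supp}(\beta_*),\qquad\|\beta_t-\beta_*\|_\infty\le2\lambda_t,\qquad\|\beta_t-\beta_*\|_2\le2\sqrt s\,\lambda_t.$$

Our first phase meets this hypothesis whenever a stable rank-$k$ method exists.

**Corollary 1** Suppose that one of the following holds.

(i) For some $\nu_0>0$, some rank-$k$ compression admits estimators of all coefficients with root mean squared error at most $\nu_0+\|\beta\|_1/(8s)$, for every $\beta\in\mathbb R^d$.

(ii) A rank-$k$ surrogate satisfies the condition $4\sqrt s\,\Lambda<\gamma$ of Zhang et al. (2016, Theorem 3), recalled in the proof. In this case put $\nu_0=\sigma\gamma_u/(\gamma\sqrt n)$.

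Then, with probability $0.9$, Theorem 3(a) with $R=8\sqrt s\,\nu_0$ and $\varepsilon=0.1$ gives a subspace of dimension $O(k\log^2(2d))$ to which Theorem 4 applies with $\nu=8\nu_0/3$.

Finally, the matrix case gives a result about low-rank approximation itself. Here $\|\cdot\|_p$ is the entrywise norm.

**Theorem 5** Given $B\in\mathbb R^{d\times N}$, $k$ and $2\le p\le\infty$, one can compute in polynomial time a matrix $\widehat B$ such that, with probability $0.9$,

$$\|B-\widehat B\|_p\le(1+\varepsilon)\min_{\operatorname{rank}B'\le k}\|B-B'\|_p .$$

The rank of $\widehat B$ is $O(\varepsilon^{-2}k\log(2d)\log(2N))$ for $p=\infty$, and $O(\varepsilon^{-4}k\log^3(2dN/\varepsilon))$ for finite $p$. The constants do not depend on $p$.

The lower bounds for column selection do not apply, because the Gaussian directions need not be columns of $B$.

## Study on a Synthesized Design

In place of numerical experiments, we compare the methods analytically on one design.

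Let $G\in\mathbb R^{k_0\times(d-1)}$ have unit columns with pairwise inner products at most $1/(8s)$ in absolute value. By Hoeffding's inequality, a scaled random sign matrix achieves this with $k_0=O(s^2\log d)$. Put $n=k_0+d$ and

$$X^T=\sqrt n\begin{pmatrix}G&0\\I_{d-1}&0\\0&1/\sqrt2\end{pmatrix}.$$

This design is well conditioned on $s$-sparse vectors. It is far from low rank, since all $d$ of its singular values are at least $\sqrt{n/2}$.

**Proposition 1** On this design the following hold.

(a) With rank $O(s^2\log^3d)$, our method estimates any given $s$-sparse signal to $\ell_\infty$ error $O(\sigma\sqrt{\log(d)/n})$, with probability at least $0.8$.

(b) A truncated SVD of rank less than $d$ retains no information about the last coefficient.

(c) With probability at least $0.9$, the rank-$k$ range finder, $k\le d$, returns a compression with the following property. Every estimator based on it has $\ell_\infty$ error at least $\sigma\sqrt{d/(20nk)}$, with probability at least $0.3$, on some $1$-sparse signal.

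## Conclusion

For every design, a Gaussian projection with optimized covariance matches the best rank-$k$ compression for sparse regression, up to a factor $1.12$ in error and a polylogarithmic factor in rank. The same construction gives $(1+\varepsilon)$-approximations for entrywise $\ell_p$ low-rank approximation with $p\ge2$.

The result has three limits. First, phase one solves convex programs and is much slower than the range finder, so it suits a design that is reused for many responses. Second, the benchmark takes the worst signal after the compression is fixed. It does not cover guarantees that average over a fresh sketch for each signal. Third, optimality concerns the error of each target over the convex class $K$. We do not claim it for joint $\ell_2$ loss over exactly sparse vectors.

## Supplementary Material

### A. Basic Facts

In both cases of Definition 2, $\psi$ is a norm. On nonnegative vectors it is a maximum of linear forms with nonnegative coefficients. Hence $(z,h)\mapsto(\psi(z^{\circ2})+\sigma^2\|h\|_2^2)^{1/2}$ is a maximum of Euclidean seminorms, and is itself a seminorm.

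Put $\|h\|_\Phi=\Phi(hh^T)^{1/2}$, which is a norm on $\mathbb R^n$. The triangle inequality gives

$$|f_j(h)-f_j(h')|\le\|h-h'\|_\Phi\le f_j(h)+f_j(h').\tag{5}$$

On the positive semidefinite cone, $\Phi$ is convex, positively homogeneous, subadditive and monotone. The feasible set of (2) is therefore convex. It is also compact and contains zero.

**Lemma 1** Let $v_0,\dots,v_{4k}$ be i.i.d. random vectors in a space of dimension at most $k$. With probability at least $1/2$, we have $v_0=\sum_{i\ge1}c_iv_i$ for some $c$ with $\|c\|_2\le1$.

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{4k+1}$ onto the row space of the matrix $(v_0,\dots,v_{4k})$. Its trace is at most $k$, so at most $2k$ diagonal entries exceed $1/2$. By exchangeability, $\Pi_{00}\le1/2$ with probability at least $1/2$.

On this event, $x=(I-\Pi)e_0$ satisfies $\sum_ix_iv_i=0$ and $\|x\|_2^2=x_0\ge1/2$. Taking $c_i=-x_i/x_0$ gives $\|c\|_2^2=1/x_0-1\le1$. ∎

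**Lemma 2** If $x\sim\mathcal N(0,P)$, then $\mathbb E\|x\|_\Phi^2\le\tau\,\Phi(P)$.

*Proof.* Write $(Xx)_i=\sqrt{q_i}\,\xi_i$, where $q=\operatorname{diag}(XPX^T)$ and each $\xi_i$ is standard normal. Then $\psi((Xx)^{\circ2})\le\psi(q)\max_i\xi_i^2$. Since $\mathbb Ee^{\xi_i^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\max_i\xi_i^2\le4\ln(\sqrt2\,d)\le\tau$. Finally, $\mathbb E\|x\|_2^2=\operatorname{tr}P$ and $\tau\ge1$. ∎

**Lemma 3** Fix $z=P^{1/2}v$, and let $Z$ be an $n\times r$ standard Gaussian matrix with $r>2$. There is a random vector $\tilde z\in\operatorname{range}(P^{1/2}Z)$ with

$$\mathbb E\|\tilde z-z\|_\Phi^2\le\frac{\tau\,\Phi(P)\,\|v\|_2^2}{r-2}.$$

*Proof.* Assume $v\ne0$, and let $\hat v=v/\|v\|_2$. The vector $\xi=Z^T\hat v$ is standard Gaussian and independent of $Z_\perp=(I-\hat v\hat v^T)Z$. Set

$$\tilde z=\frac{\|v\|_2}{\|\xi\|_2^2}P^{1/2}Z\xi=z+\frac{\|v\|_2}{\|\xi\|_2^2}P^{1/2}Z_\perp\xi .$$

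Given $\xi$, the last term is a centered Gaussian with covariance at most $(\|v\|_2^2/\|\xi\|_2^2)P$. Now apply Lemma 2, the monotonicity of $\Phi$, and $\mathbb E\|\xi\|_2^{-2}=1/(r-2)$. ∎

### B. Proof of Theorem 2

The dimension is at most $T(M+r)$, which is the stated bound.

Fix $F$ minimizing $\operatorname{miss}(F,\nu)$, and call the minimum $m$. For each $j$ with $f_j(F)\le\nu$, fix $h_j^*\in F$ with $f_j(h_j^*)\le\nu$. Then $f_j(a_j)\le\nu$ as well, so (5) gives

$$\|h_j^*-a_j\|_\Phi\le2\nu.\tag{6}$$

Condition on the start of a round in which $|U|>(1+\alpha)m$. Let $J=\{j\in U:f_j(F)\le\nu\}$. Then

$$|J|\ge|U|-m\ge\alpha|U|/2.\tag{7}$$

**Step 1: many targets have short representations.** The number of draws that land in $J$ is binomial with mean $\mu\ge16k$. By Chebyshev's inequality, it is below $4k$ with probability at most $16/(9\mu)\le1/9$. Otherwise, the first $4k$ such draws $i_1,\dots,i_{4k}$ are independent and uniform on $J$.

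Call $j\in J$ *good* if these $4k$ draws exist and $h_j^*=\sum_lc_lh_{i_l}^*$ for some $c$ with $\|c\|_2\le1$. Let $Y$ be the number of good targets. Lemma 1, applied with an independent uniform $j\in J$, gives

$$\mathbb EY\ge\tfrac89\cdot\tfrac12|J|=\tfrac49|J|.$$

**Step 2: the value of (2) is at least $Y$.** Assume $Y>0$. Let $E$ be the matrix with columns $h_{i_l}^*-a_{i_l}$, and put $P^*=EE^T$. By (6) and subadditivity, $\Phi(P^*)\le4k\cdot4\nu^2=16k\nu^2$.

For a good $j$ with coefficient vector $c$, take $\theta_j=1$, $w_j=h_j^*$ and $u_j=Ec$. Then

- $w_j-u_j=\sum_lc_la_{i_l}\in A$;
- $u_ju_j^T\preceq P^*$, which is the matrix inequality in (2);
- $f_j(w_j)\le\nu$, which is the last constraint.

For all other $j$, take $\theta_j=0$ and $w_j=u_j=0$. This point is feasible and has value $Y$.

**Step 3: rounding.** Consider the solution of (2) found by the algorithm. Call $j$ *heavy* if $\theta_j\ge\alpha/18$. By (7), the other targets contribute at most $\alpha|U|/18\le|J|/9$ to the objective. Since $\theta_j\le1$, at least $Y-|J|/9$ targets are heavy.

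For a heavy $j$, put $h=w_j/\theta_j$ and $z=u_j/\theta_j$. Then $f_j(h)\le\nu$ and $h-z\in A$. The matrix inequality gives $\theta_jzz^T\preceq P$, so $z=P^{1/2}v$ for some $v$ with $\|v\|_2^2\le18/\alpha$.

The matrix $Z$ is independent of this solution. By Lemma 3 and Markov's inequality,

$$\Pr\big[\|\tilde z-z\|_\Phi>\varepsilon\nu\big]\le\frac{\tau\cdot16k\nu^2\cdot18/\alpha}{(r-2)\,\varepsilon^2\nu^2}\le\frac12 .$$

The vector $h-z+\tilde z$ lies in the updated $V$, and by (5) its cost is at most $\nu+\|\tilde z-z\|_\Phi$. So each heavy target leaves $U$ with probability at least $1/2$.

**Step 4: progress.** Before $Z$ is drawn, mark $\max\{0,\lceil Y-|J|/9\rceil\}$ heavy targets. Let $Y'$ count the marked targets that leave $U$. Then $0\le Y'\le|J|$ and

$$\mathbb EY'\ge\tfrac12\big(\tfrac49-\tfrac19\big)|J|=|J|/6.$$

Define the potential $D=|U|-m$ if $|U|>(1+\alpha)m$, and $D=0$ otherwise. By (7), $D\le|J|$. After the round, the potential is at most

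$$\max\{D-Y',0\}\le D\,(1-Y'/|J|),$$

which has expectation at most $5D/6$.

Since $U$ only shrinks, a zero potential stays zero. After $T$ rounds we therefore have $\mathbb ED\le N(5/6)^T\le\zeta$. As $D$ is a nonnegative integer, it is zero with probability at least $1-\zeta$. This is the claim. ∎

*Running time.* Each round solves (2) and $N$ convex minimizations, all of polynomial size. We have described exact solutions. If each constraint is relaxed by an exponentially small amount, the feasible set contains a ball around every exactly feasible point. The ellipsoid method then finds an almost feasible, almost optimal point in polynomial time (Grötschel, Lovász, and Schrijver 1988). Step 3 divides only by weights $\theta_j\ge\alpha/18$, so these errors and the rounding of $Z$ are absorbed by changing the constants.

### C. Proofs of Theorems 3 and 5

**Lemma 4** Let $0<\nu_-\le\nu_+$ and $L=\lceil\varepsilon^{-1}\ln(2\nu_+/\nu_-)\rceil$. Each of the following is obtained, with probability $0.9$, from $O(L)$ runs of Algorithm 1.

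(a) If $\nu^*=\inf_F\max_jf_j(F)$ lies in $[\nu_-,\nu_+]$, a subspace of dimension $O(\varepsilon^{-2}k\log(2d)\log(2N))$ with $\max_jf_j(V)\le(1+\varepsilon)\nu^*$.

(b) A subspace of dimension $O(\varepsilon^{-3}kL\log(2d)\log(2NL))$ with

$$\operatorname{miss}(V,(1+\varepsilon)\nu)\le(1+\varepsilon)\operatorname{miss}(F,\nu)\quad\text{for all }F\text{ and all }\nu\in[\nu_-,\nu_+].\tag{8}$$

*Proof.* Let $\varepsilon'=\varepsilon/3$, so that $(1+\varepsilon')^2\le1+\varepsilon$. Use the levels $\nu_-(1+\varepsilon')^i$, up to the first one exceeding $\nu_+$. There are $L'=O(L)$ of them. For every $\nu\in[\nu_-,\nu_+]$, some level $\nu'$ lies in $(\nu,(1+\varepsilon')\nu]$. Run Algorithm 1 at each level with tolerance $\varepsilon'$.

For (a), take $\alpha=1$ and $\zeta=0.1$, and keep the output with the smallest $\max_jf_j(V)$. At the level $\nu'$ associated with $\nu^*$, some $F$ misses no target. Theorem 2 then gives $\max_jf_j(V)\le(1+\varepsilon')\nu'\le(1+\varepsilon)\nu^*$.

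For (b), take $\alpha=\varepsilon$ and $\zeta=0.1/L'$, and let $V$ be the sum of the outputs. If all runs succeed, then

$$\operatorname{miss}(V,(1+\varepsilon)\nu)\le\operatorname{miss}(V,(1+\varepsilon')\nu')\le(1+\varepsilon)\operatorname{miss}(F,\nu')\le(1+\varepsilon)\operatorname{miss}(F,\nu).\qquad∎$$

**Proof of Theorem 3.** Take $\nu_-=\min_jf_j(a_j)$ and $\nu_+=\max_jf_j(0)$. For every $h$,

$$f_j(0)=R\|b_j\|_{(s)}\le R\|Xh-b_j\|_{(s)}+R\|X\|\|h\|_2\le(1+R\|X\|/\sigma)f_j(h).$$

So $\nu_->0$, and $\ln\kappa$ is polynomial in the input length. Part (a) follows from Lemma 4(a) and (4).

For (b), note that (8) extends to all $\nu>0$. Below $\nu_-$ we have $\operatorname{miss}(F,\nu)=N$, and above $\nu_+$ the left side is zero. Apply (8) at level $\frac{\sqrt5}2\nu$. By (4), $f_j(F)>\frac{\sqrt5}2\nu$ implies $\mathcal R_j(F)>\nu$. ∎

**Proof of Theorem 5.** Use the matrix case, with the nonzero columns of $B$ as targets. Given $V$, let each column of $\widehat B$ be a best $\ell_p$ approximation in $V$ to the corresponding column of $B$. The error is then $\|(f_j(V))_j\|_p$, and the optimum is $\mathrm{OPT}=\min_F\|(f_j(F))_j\|_p$.

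Let $\Delta$ be the Frobenius error of the rank-$k$ truncated SVD. If $\Delta=0$, return $B$. Otherwise, since $p\ge2$,

$$\Delta/\sqrt{dN}\le\mathrm{OPT}\le\Delta .$$

For $p=\infty$, apply Lemma 4(a) with these two endpoints.

For finite $p$, apply Lemma 4(b) with $\nu_-=\varepsilon\Delta/(N\sqrt{dN})$ and $\nu_+=\Delta$. The SVD subspace misses no target at level $\Delta$, so $\operatorname{miss}(V,(1+\varepsilon)\Delta)=0$. Thus (8) holds for all $\nu\ge\nu_-$. Using it with an optimal $F$,

$$\sum_j\Big(\frac{f_j(V)}{1+\varepsilon}\Big)^p=\int_0^\infty p\nu^{p-1}\operatorname{miss}(V,(1+\varepsilon)\nu)\,d\nu\le N\nu_-^p+(1+\varepsilon)\,\mathrm{OPT}^p .$$

Since $N^{1/p}\nu_-\le\varepsilon\,\mathrm{OPT}$, the error is at most $(1+\varepsilon)(1+2\varepsilon)\,\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/5$ gives the stated factor. The rank bound follows from $L=O(\varepsilon^{-1}\log(2dN/\varepsilon))$. ∎

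### D. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** The hypothesis gives $\sigma\|h_j\|_2\le\nu$ and $\|Xh_j-e_j\|_{(s)}\le1/(3\sqrt s)$. By a union bound, $\sigma\|H^T\mathbf g\|_\infty\le\omega$ with probability at least $1-\zeta$. We work on this event.

Let $z_t=\beta_t+H^T(\mathbf y-X^T\beta_t)$. Then

$$(z_t-\beta_*)_j=(Xh_j-e_j)^T(\beta_*-\beta_t)+\sigma h_j^T\mathbf g .$$

If $\operatorname{supp}(\beta_t)\subseteq\operatorname{supp}(\beta_*)$, then $\beta_*-\beta_t$ is $s$-sparse, and so

$$\|z_t-\beta_*\|_\infty\le\tfrac13\|\beta_t-\beta_*\|_\infty+\omega.\tag{9}$$

At $t=0$, (9) gives $\|\beta_*\|_\infty\le\frac32(\|H^T\mathbf y\|_\infty+\omega)\le2\lambda_0$. This starts the induction.

Suppose the claims hold at step $t$. Since $\lambda_t\ge6\omega$, (9) gives

$$\|z_t-\beta_*\|_\infty\le\tfrac23\lambda_t+\omega\le\tfrac56\lambda_t\le\lambda_{t+1}.$$

Update (3) soft-thresholds $z_t$ at level $\lambda_{t+1}$. It therefore sets every coordinate outside $\operatorname{supp}(\beta_*)$ to zero, and leaves an error of at most $2\lambda_{t+1}$ in each remaining coordinate. The $\ell_2$ bound follows from sparsity. ∎

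**Proof of Corollary 1.** Since $1.1\sqrt5<8/3$ and $R/(3\sqrt s)=8\nu_0/3$, it suffices to find $F$ with $\max_jf_j(F)\le\sqrt5\,\nu_0$.

In case (i), every $\beta\in K$ has $\|\beta\|_1\le\sqrt sR=8s\nu_0$. Hence $\mathcal R_j(F)\le2\nu_0$, and (4) gives the claim.

For case (ii), we recall the notation of Zhang et al. (2016). Put $\Sigma=XX^T/n$.

- $\gamma_\ell^2$ is the minimum of $v^T\Sigma v$ over $s$-sparse unit vectors.
- $\gamma_u^2$ is its maximum over $2s$-sparse unit vectors.
- $\rho$ is the largest absolute cosine between $X^Tv$ and $X^Tv'$, for disjointly supported $v,v'$ of sparsity $2s$ and $s$.
- $\delta=\|X-\widehat X\|/\sqrt n$, and $\gamma>0$ is the step parameter.

Their constant is

$$\Lambda=(2\gamma_u+\delta)\delta+\rho\gamma_u^2+\max\{|\gamma-\gamma_u^2|,|\gamma-\gamma_\ell^2|\}.$$

Take $F=\operatorname{range}(Q)$ and $h_j=QQ^TX^Te_j/(n\gamma)$, where $\widehat X=XQQ^T$. Then $\sigma\|h_j\|_2\le\nu_0$. Since $\|\Sigma-XQQ^TX^T/n\|=\delta^2$, every $s$-sparse unit vector $v$ satisfies

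$$\gamma\,|v^T(Xh_j-e_j)|\le\delta^2+|v^T(\Sigma-\gamma I)e_j|.$$

The last term is at most $\rho\gamma_u^2$ if $j\notin\operatorname{supp}(v)$, and at most the maximum appearing in $\Lambda$ otherwise. So $\|Xh_j-e_j\|_{(s)}\le\Lambda/\gamma<1/(4\sqrt s)$. It follows that $f_j(h_j)^2\le R^2/(16s)+\nu_0^2=5\nu_0^2$. ∎

### E. Proof of Proposition 1

(a) Let $F$ be spanned by the first $k_0$ coordinate vectors and the last one. Take $h_j=(Ge_j,0,0)/\sqrt n$ for $j<d$, and $h_d=\sqrt{2/n}\,e_n$. Each estimator $h_j^T\mathbf y$ has bias at most $\|\beta\|_1/(8s)$ and standard deviation at most $\sigma\sqrt{2/n}$. Apply Corollary 1(i) with $k=k_0+1$, and then Theorem 4 with $\zeta=0.1$.

(b) We have $XX^T/n=\operatorname{diag}(G^TG+I,\,1/2)$. The smallest singular value is therefore simple, and its singular vector in $\mathbb R^n$ is $e_n$. A truncation of rank less than $d$ is orthogonal to $e_n$, while the last coefficient affects only the last entry of $\mathbf y$.

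(c) The range finder returns $F=\operatorname{range}(X^TZ)$ for a $d\times k$ standard Gaussian matrix $Z$. We have

$$\|\Pi_Fe_n\|_2^2=\max_{0\ne x\in\operatorname{range}(Z)}\frac{(e_n^TX^Tx)^2}{\|X^Tx\|_2^2}\le\max_{0\ne x\in\operatorname{range}(Z)}\frac{x_d^2}{\|x\|_2^2}.$$

The right side has mean $k/d$, so it is at most $10k/d$ with probability at least $0.9$.

On that event, put $a=\sigma\sqrt{d/(20nk)}$. The means of $\Pi_F\mathbf y$ under $\beta=\pm ae_d$ differ in norm by at most $2a\sqrt{n/2}\sqrt{10k/d}=\sigma$. The two laws thus have total variation distance below $0.4$. An estimator with error less than $a$ identifies the sign. So under one of the two signals, the error is at least $a$ with probability at least $0.3$. ∎
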